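# How Much Over-parameterization Is Necessary to Learn ReLU Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for ReLU networks ask for width of order $\lambda_0^{-4}$, where $\lambda_0$ is the least eigenvalue of the neural tangent kernel, or of order $\gamma^{-8}$, where $\gamma$ is the margin of the tangent features. These exponents come from keeping the network close to its linearization, so one might expect narrower networks to converge too, only more slowly. We prove that they need not converge to a global minimum at all. On a set of six points, gradient descent on the standard two-layer network with fixed output weights never fits the data, at any width between a constant and $c\lambda_0^{-4}$. This matches the known sufficient width up to a constant factor. With He initialization and both layers trained, the same permanent failure occurs at width $\gamma^{-8}/\mathrm{polylog}(1/\gamma)$. In both cases training expels every activation boundary from the data, and the network converges to the best linear predictor. At every fixed depth we also show that crossing the width $\gamma^{-8}$ changes the number of iterations from $\tilde O(\gamma^{-2})$ to $\tilde\Omega(\gamma^{-4})$.

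## 1 Introduction

A very wide network trains like a kernel method (Jacot et al., 2018; Chizat et al., 2019), and this is the basis of most global convergence proofs for gradient descent (GD). For two-layer ReLU networks on $n$ points, Du et al. (2019) proved convergence at width of order $n^6\lambda_0^{-4}$. Ji and Telgarsky (2020) made the dependence on $n$ logarithmic under a margin condition. Chen, Cao, Zou and Gu (2021) did so for depth $L$, at width $\tilde O(L^{22}\gamma^{-8})$, where $\gamma$ is the margin of the neural tangent random features (NTRF).

Later work lowered the power of $n$ (Song and Yang, 2019) and of $L$ (Li et al., 2025), but kept $\lambda_0^{-4}$ and $\gamma^{-8}$. Munteanu et al. (2022) obtained smaller exponents after changing the scale and structure of the initialization. The lower bounds of Ji and Telgarsky and of Munteanu et al. are far smaller than these widths, and concern what a network or its linearization can represent.

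Showing that a narrower network leaves the kernel regime would not settle how much width is needed. Such a network could go on to learn features and fit the data later. The question is whether GD reaches a global minimum *at any time*.

We show that in the worst case it does not: the width at which the kernel analysis starts to apply is the width at which GD starts to work. Our contributions are the following.

- **The factor $\lambda_0^{-4}$ is exact.** In the model of Du et al. there is a six-point data set on which GD fails forever at all widths $C\le m\le c\lambda_0^{-4}$, although six neurons can represent the labels. The result covers the square and cross-entropy losses and every step size in $(0,1]$.
- **The factor $\gamma^{-8}$ is exact up to logarithms.** In the model of Chen et al. with $L=2$, GD fails forever at width $\gamma^{-8}/\mathrm{polylog}(1/\gamma)$. No increase in the number of iterations can lower the exponent in their theorem.
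- **The threshold appears at every depth.** At a polylogarithmic factor below $\gamma^{-8}$, GD and stochastic gradient descent (SGD) can need $\tilde\Omega(\gamma^{-4})$ iterations. For $L\ge3$ we prove this slowdown only, and not permanent failure.

The closest earlier result is by Boursier and Flammarion (2025). They show that gradient flow from a *small* initialization can converge to the least-squares linear predictor at any width. Holzmüller and Steinwart (2022) prove failure in one dimension when all kinks start at the origin, so that the initial tangent kernel is degenerate. The idea that nearly constant residuals transport the kinks of a network goes back to Maennel et al. (2018) and Williams et al. (2019). We show that this effect defeats GD at the standard scale, with a positive definite kernel, all the way up to the width of the convergence theorems.

**Table 1.** Widths at fixed depth and confidence. Section 4 defines $\gamma$, $\bar\gamma$ and $\lambda_0$.

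| | Model and loss | Width | Outcome |
|---|---|---|---|
| Du et al. | frozen, square | $\Omega(n^6\lambda_0^{-4})$ | fits |
| **Theorem 3.2** | frozen, square, $n=6$ | $\le c\lambda_0^{-4}$ | never fits |
| Ji and Telgarsky | frozen, cross-entropy | $\tilde\Omega(\bar\gamma^{-8})$ | fits |
| Munteanu et al. | any two-layer network | $o(\bar\gamma^{-1})$ | cannot represent |
| **Theorem 3.2** | frozen, cross-entropy | $\le c\bar\gamma^{-4}$ | never fits |
| Chen et al. | He, cross-entropy, any $L$ | $\gamma^{-8}\cdot\mathrm{polylog}$ | $\tilde O(\gamma^{-2})$ steps |
| **Theorem 3.3** | He, cross-entropy, $L=2$ | $\gamma^{-8}/\mathrm{polylog}$ | never fits |
| **Theorem 3.4** | He, cross-entropy, any $L$ | $\gamma^{-8}/\mathrm{polylog}$ | $\tilde\Omega(\gamma^{-4})$ steps |

**Notation.** The letters $c,C$ denote positive absolute constants, which may change between lines. In statements about depth $L$ they may depend on $L$. We write $x\asymp y$ if $cy\le x\le Cy$, and $\tilde O,\tilde\Omega$ hide logarithmic factors. We set $\Lambda=\log m$, $\Delta X_t=X_{t+1}-X_t$ and $(x)_\pm=\max\{\pm x,0\}$.

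## 2 Preliminaries on learning neural networks

**Neural network function.** Let $\sigma(z)=(z)_+$. The network of depth $L$ and width $m$ is
$$z^1=W^1x,\qquad z^{l+1}=m^{-1/2}W^{l+1}\sigma(z^l),\qquad f(x)=z^L\in\mathbb R .$$
For $L=2$ we write $f(x)=m^{-1/2}\sum_j a_j\sigma(w_j^\top x)$. We consider two models.

- In the *frozen model*, $L=2$, $w_j\sim N(0,I)$, the $a_j$ are uniform signs, and only the $w_j$ are trained. This is the model of Du et al. and of Ji and Telgarsky.
- In the *He model*, the entries of $W^1,\dots,W^{L-1}$ are $N(0,2)$, those of $W^L$ are $N(0,1)$, and all layers are trained. This is the model of Chen et al. with every weight multiplied by $\sqrt m$. Our step size $\eta$ corresponds to their step size $\eta/m$.

All initial entries are independent.

**Loss function.** The training loss is $L_S=n^{-1}\sum_i\ell(y_if(x_i))$. Here $\ell$ is the cross-entropy loss $\log(1+e^{-z})$ or the square loss $(1-z)^2/2$.

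**Algorithms.** GD subtracts $\eta\nabla L_S$ from the trained weights, with $\eta\in(0,1]$. SGD uses the gradient of one example or of a minibatch. We take $\sigma'(0)=0$. The convention $\sigma'(0)=1$ only exchanges strict and weak inequalities below.

**Data.** For small $s>0$ and $\xi\in\Xi=\{-3,-2,-1,1,2,3\}$, let
$$x_\xi=c_\xi(1,s\xi),\qquad c_\xi=(1+s^2\xi^2)^{-1/2},\qquad (y_\xi)_{\xi\in\Xi}=(-1,-1,+1,-1,+1,+1).$$
The set $S(s,N)$ contains $N$ copies of each of the two examples $\xi=\pm3$ and one copy of each of the other four. Thus $n=2N+4$. We write $\pi_\xi$ for the fraction of examples equal to $x_\xi$. The set $S_2(s)$ consists of the two examples $\xi=\pm3$.

## 3 Main theory

**Definition 3.1.** GD on $S(s,N)$ *collapses* if all of the following hold.

1. $L_S\ge1/(3n)$ at every iteration.
2. From some iteration on, each neuron is active on all training inputs or on none.
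3. The training predictions converge to those of the linear predictor of least loss, which misclassifies $x_{-1}$ and $x_1$.

### 3.1 Two-layer networks

**Theorem 3.2.** For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Suppose that
$$C_\delta\le m\le s^{-4}/C_\delta .$$
Then with probability at least $1-\delta$, GD for the frozen model on $S(s,1)$ collapses, for both losses and every $\eta\in(0,1]$.

**Theorem 3.3.** Let $s=m^{-1/4}\log^{-6}m$ and $N=\lceil m^{3/4}\rceil$. With probability $1-o(1)$ as $m\to\infty$, GD for the two-layer He model on $S(s,N)$ with the cross-entropy loss collapses, for every $\eta\in(0,1]$.

Theorem 3.3 also uses only six distinct inputs. The repetitions serve to control neurons whose output weight starts near zero. The limiting training error is $1/3$ in Theorem 3.2 and $2/n$ in Theorem 3.3.

### 3.2 Networks of any depth

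**Theorem 3.4.** For every $L\ge2$ there is a constant $b$ with the following property. Let $s\le m^{-1/4}\log^{-b}m$, and train the He model on $S_2(s)$ with the cross-entropy loss. With probability $1-o(1)$ as $m\to\infty$,
$$L_S\ge\log2-o(1)\qquad\text{at every iteration }t\le \frac{\sqrt m}{\eta\log^{2b}m}.$$
This holds for every $\eta\in(0,1]$, for GD, and for SGD with any sequence of minibatches.

## 4 Discussion on the separability conditions

We now express $s$ through the quantities used in the convergence guarantees.

### 4.1 Separability by neural tangent random features

Data have *NTRF margin* $\gamma$ if some unit vector $u$ satisfies $y_i\langle\nabla f(x_i),u\rangle\ge\gamma$ for all $i$, with gradients taken at initialization. This is Assumption 4.1 of Chen et al. with no exceptional points. At fixed depth, their Theorem 3.3, Proposition 4.2 and Lemma 5.1 give loss $3\epsilon$ within $\tilde O(\gamma^{-2}/\epsilon)$ iterations, provided that $m\ge\gamma^{-8}\,\mathrm{polylog}(n,1/\epsilon,1/\delta,1/\gamma)$.

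**Proposition 4.1.** In the He model, each of the following has NTRF margin $c\sqrt s$ with probability at least $1-C/(ms)$: the set $S(s,N)$ for $L=2$, and the set $S_2(s)$ for any fixed $L$.

With $\gamma=c\sqrt s$, the width in Theorem 3.3 is $m\asymp\gamma^{-8}/\log^{24}(1/\gamma)$, and loss $\epsilon=1/(4n)$ is never reached. Both $n$ and $1/\epsilon$ are polynomial in $1/\gamma$. Hence the guarantee above is false with any exponent smaller than $8$, even when the number of iterations is unlimited.

At the largest $s$ allowed by Theorem 3.4, the number of iterations is $\tilde\Omega(\gamma^{-4})$. Widening the network by a polylogarithmic factor reduces it to $\tilde O(\gamma^{-2})$.

### 4.2 Separability by the shallow neural tangent model

Ji and Telgarsky require a map $\bar u$ with $\|\bar u(w)\|\le1$ such that, for all $i$,
$$y_i\,\mathbb E_{w\sim N(0,I)}\big[\sigma'(w^\top x_i)\langle\bar u(w),x_i\rangle\big]\ge\bar\gamma .$$

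**Proposition 4.2.** The set $S(s,1)$ satisfies this condition with $\bar\gamma=cs$.

So GD needs width $\Omega(\bar\gamma^{-4})$ in their setting. In particular, the width $\tilde O(\bar\gamma^{-2})$ that Munteanu et al. obtain for a modified initialization is not attainable from the standard one.

### 4.3 The least eigenvalue of the kernel

Let $\lambda_0$ be the least eigenvalue of $H^\infty_{ii'}=\mathbb E_w[x_i^\top x_{i'}\,\sigma'(w^\top x_i)\sigma'(w^\top x_{i'})]$. Consider the frozen model with the square loss and a sufficiently small step size. Du et al. (2019, Theorem 4.1) show that the loss tends to zero with probability at least $1-\delta$ if $m\ge Cn^6\lambda_0^{-4}\delta^{-3}$.

**Proposition 4.3.** For $S(s,1)$ we have $\lambda_0\asymp s$.

Together with Theorem 3.2, this determines the width needed for global convergence on $S(s,1)$ up to a constant factor. It is $\Theta(\lambda_0^{-4})$.

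## 5 Proof sketch of the main theory

### 5.1 Two key technical lemmas

Let $L=2$, and describe neuron $j$ by the affine function
$$Z_j(\xi)=\sqrt m\,w_j^\top(1,s\xi)=B_j+\Gamma_j\xi .$$
Then $f(x_\xi)=c_\xi F(\xi)$, where $F=m^{-1}\sum_ja_j\sigma(Z_j)$. Functions on $\Xi$ carry the maximum norm. Define the residuals and their sums by
$$r_\xi=-\pi_\xi c_\xi y_\xi\,\ell'\big(y_\xi c_\xi F(\xi)\big),\qquad \rho=\sum_\xi|r_\xi|,\qquad R_0=\sum_\xi r_\xi,\qquad R_1=\sum_\xi\xi r_\xi .$$
A neuron with active set $I=\{\xi:Z(\xi)>0\}$ is updated by
$$\Delta B=\eta a\sum_{\xi\in I}r_\xi,\qquad \Delta\Gamma=\eta s^2a\sum_{\xi\in I}\xi r_\xi,\qquad \Delta a=\frac\eta m\sum_{\xi\in I}r_\xi Z(\xi),\tag{1}$$
except that $\Delta a=0$ in the frozen model.

Call the neuron *off* if $I=\emptyset$, *on* if $I=\Xi$, and *split* otherwise. An off neuron never moves again. The active set of a split neuron is a suffix of $\Xi$ if $\Gamma>0$ and a prefix if $\Gamma<0$. Put $\Delta U=\eta R_0$ and $\Delta V=\eta s^2R_1$. For a neuron that is on, (1) reads
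$$\Delta Z(\xi)=a(\Delta U+\xi\Delta V),\qquad \Delta a=\frac{B\,\Delta U}{m}+\frac{\Gamma\,\Delta V}{ms^2}.\tag{2}$$

The first lemma describes the residuals when the output is nearly affine. It uses absolute constants $c_0$ (small), $C_0$ (large) and $c_1$ (small), chosen in this order. Given $P\ge1$ and $\varepsilon>0$, set
$$M=C_0\big(P^2+P\log(1/\varepsilon)+\log n\big),\qquad \zeta=C_0\varepsilon\log n,\qquad t_2=\lfloor c_0/(\eta s^2)\rfloor .$$
We always assume that $\zeta\le c_1$ and $s^2M\le c_1\varepsilon$, and that $N=1$ for the square loss.

**Lemma 5.1.** Suppose that $F_t(\xi)=p_t+q_t\xi+E_t(\xi)$ for $t\le T$, where:

- **(H1)** $|p_0|\le P$, $|q_0|\le\varepsilon$, and $\|E_0\|+\sum_{t<T}\|\Delta E_t\|\le\varepsilon$.
- **(H2)** For $t<T$ we have $\Delta p=\kappa_t\Delta U+\iota_t\Delta V$ and $\Delta q=\kappa_t'\Delta V+s^2\iota_t\Delta U$, with $\kappa_t,\kappa_t'\in[1/4,\,1/\sup\ell'']$ and $|\iota_t|\le\varepsilon$.

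Then there is $t_1\le t_2/10$ such that the following hold, with all times restricted to $t\le T$.

- **(R1)** $\sum_{t<t_1}\eta\rho_t\le M$, $\ \sum_t(|\Delta U_t|+|\Delta V_t|)\le M$, and $\sum_{t\ge t_1}\big(|\Delta U_t|+(\Delta V_t)_-\big)\le\zeta$.
- **(R2)** For $t\ge t_1$: $\ c/n\le\rho\le C$, $\ \sum_{\xi\ne-3}r_\xi\ge c\rho$, and $\sum_{\xi\ne3}r_\xi\le-c\rho$.
- **(R3)** For $t_1\le t\le t_2$, the sum $\sum_Ir_\xi$ is at least $c$ on every proper nonempty suffix $I$, and at most $-c$ on every proper nonempty prefix. Also $\sum_I\xi r_\xi\ge c$ on all these sets and on $\Xi$.
- **(R4)** $|p_t|\le P$ for all $t$, and $\|F_t\|\le P+1$ for $t\le t_2$.

The second lemma shows that such residuals remove a neuron's kink from the data. Define the *split time* of a neuron by
$$\mathcal T=\sum_{t\le T:\ \text{split at }t}\eta\rho_t .$$

**Lemma 5.2.** Assume (R1)–(R3). Suppose a neuron satisfies $a_t/a_0\in[1/2,2]$ for $t\le T$, and $G:=|\Gamma_0/a_0|+M\le c_1s^{-2}$. Then $\mathcal T\le CG$.

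This bound does not depend on $T$, which is what makes the failure permanent.

### 5.2 Proof sketch of Theorem 3.2

About $ms$ neurons are split at initialization, and they are what makes the kernel positive definite. By (R3), each is pushed steadily in one direction until its kink leaves the data. On the way it changes the output by about $s/\sqrt m$. Together these neurons therefore change the output by about $\sqrt m\,s^2$, which is small exactly when $m\ll s^{-4}$.

The output thus stays nearly affine, and Lemma 5.1 says that the residuals keep pushing in the same directions. Lemma 5.2 says in turn that the output stays nearly affine. The two lemmas close an induction over all time.

The residuals would eventually attract kinks to the misclassified points, but only after order $s^{-2}/\eta$ iterations. By then every kink has left. Those that approach the data later are turned back by the outermost points, because of (R2).

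## 6 Conclusion

The factors $\lambda_0^{-4}$ and $\gamma^{-8}$ are properties of gradient descent on ReLU networks. Below these widths, training can destroy the features that made the data separable and never recover them. Two questions remain open. One is whether failure near $\gamma^{-8}$ can be permanent at depth three or more. The other is the exact exponent under the stronger condition of Section 4.2, which we have shown to be at least four.

## A Proof of main theorems

### A.1 Proof of Theorem 3.2

The first three paragraphs apply to both two-layer models.

**Decomposition.** For each neuron put $H=6|\Gamma_0|+M^2|a_0|$. Call it a *core* neuron if $B_0>H$, and an *edge* neuron if $|B_0|\le H$. All other neurons are off forever. Define
$$p_t+q_t\xi=\frac1m\sum_{\rm core}a_tZ_t(\xi),\qquad E_t=F_t-p_t-q_t\xi .$$
While all core neurons are on, $E_t$ is the output of the edge neurons.

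The core does not depend on the signs of the $a_0$, so $\mathbb Ep_0^2\le2$ and $\mathbb Eq_0^2\le2s^2$. The variable $B_0$ is independent of $(a_0,\Gamma_0)$ and has density at most $m^{-1/2}$. Hence a neuron is in the core with probability $1/2-O(s+M^2/\sqrt m)$, and
$$\mathbb E\,\frac1m\sum_{\rm edge}|a_0|H\le\frac{2\,\mathbb E|a_0|H^2}{\sqrt m}\le C\Big(\sqrt m\,s^2+\frac{M^4}{\sqrt m}\Big).\tag{3}$$

**Variation of one neuron.** Write $\mathrm{TV}(X)=\sum_{t\le T}\|\Delta X_t\|$, and take maxima over $t\le T$. By (1), (2) and (R1),
$$\begin{gathered}\mathrm{TV}(Z)\le C\max|a|\,(M+\mathcal T),\qquad \mathrm{TV}(\Gamma)\le C\max|a|\,(M+s^2\mathcal T),\\ \mathrm{TV}(a)\le C\max\|Z\|\,(Ms^{-2}+\mathcal T)/m .\end{gathered}\tag{4}$$
These bounds control time $T+1$ using only the residuals up to time $T$.

**A criterion for collapse.** Suppose that (H1) and (H2) hold for all $T$, and that each split time is bounded uniformly in $T$. We check the three parts of Definition 3.1.

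1. We have $F(-3)-2F(-1)+F(1)\ge-4\varepsilon$. So one of these three points has $y_\xi F(\xi)\le\varepsilon$, and $L_S\ge\ell(\varepsilon)/n\ge1/(3n)$.
2. Since $\rho_t\ge c/n$ for $t\ge t_1$, each neuron is split only finitely often.
3. The sequences $p,q,E$ have finite variation, so $F_t$ converges. The limit is affine by part 2, and it satisfies $R_0=R_1=0$ by (R1). It is therefore the unique affine minimizer of the loss. Appendix C.1 shows that this minimizer is $q^*\xi$ with $q^*>0$.

**The frozen model.** Take $P=\sqrt{10/\delta}$, and let $\varepsilon$ be an absolute constant with $\zeta\le c_1$. Then $M$ depends only on $\delta$. By taking $C_\delta$ large, we can make $s$, $1/m$ and $\sqrt m\,s^2$ as small as we wish. With probability at least $1-\delta$ we then have:

- $|p_0|\le P$ and $|q_0|\le\varepsilon$;
- the core has at least $m/4$ neurons;
- $m^{-1}\sum_{\rm edge}H$ is at most a sufficiently small multiple of $\varepsilon$;
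- every neuron has $|\Gamma_0|\le\sqrt m\le c_1s^{-2}/2$.

The last event fails with probability at most $2s^{-4}e^{-1/(2s^2)}$.

Now induct on $T$. Hypotheses (H1) and (H2) hold for $T=0$. If they hold for $T$, then Lemma 5.1 applies.

A core neuron starts with $\min Z_0>M^2/2$ and moves by at most $3M$ while it is on. So it stays on through time $T+1$. This gives (H2), with $\iota=0$ and $\kappa=\kappa'$ equal to the fraction of core neurons.

For an edge neuron, Lemma 5.2 and (4) give $\|Z_0\|+\mathrm{TV}(Z)\le CH$. Summing over edge neurons gives (H1) for $T+1$. The induction closes, and the criterion for collapse applies. ∎

### A.2 Proof of Theorem 3.3

Take $P=\sqrt\Lambda$ and $\varepsilon=\Lambda^{-11}$, and put $\theta=1/(ms^2)$. Then
$$M\asymp\Lambda,\qquad \zeta\asymp\Lambda^{-10},\qquad \theta=\Lambda^{12}/\sqrt m,\qquad \theta\zeta\asymp\Lambda^2/\sqrt m .$$
Call an edge neuron *fast* if $|a_0|\ge m^{-0.45}|\Gamma_0|$, and *slow* otherwise.

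Given the residuals, the update (1) is positively homogeneous in $(a,Z)$. Both (1) and (R1)–(R3) are also invariant under the reflection
$$Z(\xi)\to Z(-\xi),\qquad a\to-a,\qquad r_\xi\to-r_{-\xi}.\tag{5}$$
We may therefore *normalize* each slow neuron to have $\Gamma_0=1$. For a normalized neuron write
$$u=Z(3),\qquad v=Z(-3),\qquad \psi=u+\chi a,\qquad\text{where }\chi=\sqrt{(1+9s^2)m}.$$

**The good event.** Write $w=(b,\beta)$. With probability $1-o(1)$, all of the following hold at initialization.

- **(G1)** $|p_0|\le P$, $|q_0|\le\varepsilon$, and all weights are $O(\sqrt\Lambda)$.
- **(G2)** The sums $m^{-1}\sum_{\rm core}(a^2+b^2)$ and $m^{-1}\sum_{\rm core}(a^2+\beta^2)$ are $3/2+o(1)$, and $|m^{-1}\sum_{\rm core}b\beta|\le\Lambda/\sqrt m$.
- **(G3)** $m^{-1}\sum_{\rm edge}|a_0|H=o(\varepsilon)$ and, before normalization, $m^{-4/3}\sum_{\rm slow}\Gamma_0^2=o(\varepsilon)$.
- **(G4)** Every normalized slow neuron has $|\psi_0|\ge m^{-0.6}$.
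- **(G5)** No normalized slow neuron has both $|a_0|\le\Lambda^4/\sqrt m$ and $|v_0|\le\Lambda^6/\sqrt m$.

Events (G1) and (G2) follow from Gaussian tails and Chebyshev's inequality. For the others, use Markov's inequality and the density bounds $1$ for $a_0$ and $m^{-1/2}$ for $B_0$. The first sum in (G3) has mean $O(\Lambda^{-12})$ by (3). A slow neuron has $|B_0|\le7|\Gamma_0|$, so the second has mean at most $Cm^{-1/3-0.95}\,\mathbb E\Gamma_0^4\le m^{-1/4}$. The expected numbers of violations of (G4) and (G5) are $O(m^{0.4}s^2)$ and $O(\Lambda^{10}\sqrt m\,s^2)$. Both tend to zero.

**The induction.** We prove (H1) and (H2) together with the following bounds for $t\le T$:
$$\begin{aligned}&\text{core:}&&\|Z_t-Z_0\|\le B_0/4,\\&\text{fast:}&&a_t/a_0\in[1/2,2],\\&\text{normalized slow:}&&|a_t|\le2m^{-0.45},\quad|\Gamma_t-1|\le m^{-0.4},\quad\|Z_t\|\le20 .\end{aligned}\tag{6}$$
They hold for $T=0$. Assume them for $T$, so that (R1)–(R4) hold.

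*Core neurons.* These are on, since $\min Z_0>B_0/2$. By (4), $\mathrm{TV}(a)\le m^{-0.4}B_0$. Hence $\mathrm{TV}(Z)\le CM(|a_0|+m^{-0.4}B_0)\le B_0/4$.

In the original coordinates, (2) is
$$\Delta a=\frac{b\,\Delta U+\beta\,\Delta V/s}{\sqrt m},\qquad \Delta b=\frac{a\,\Delta U}{\sqrt m},\qquad \Delta\beta=\frac{a\,\Delta V}{s\sqrt m}.$$
So by (R1) and (G1), each core weight moves by $\tilde O(m^{-1/4})$. The identities in (H2) hold with
$$\kappa_t=\frac1m\sum_{\rm core}(a_ta_{t+1}+b_t^2),\qquad \kappa_t'=\frac1m\sum_{\rm core}(a_ta_{t+1}+\beta_t^2),\qquad \iota_t=\frac1{ms}\sum_{\rm core}b_t\beta_t .$$
The first two are $3/2+o(1)$. Moreover $s\,\Delta\iota=\tilde O(m^{-1/2})|\Delta U|+p\,\Delta V/(ms)$. By (G2), (R1) and (R4), $|\iota_t|=\tilde O(m^{-1/4})\le\varepsilon$. This proves (H2) for $T+1$.

*Fast neurons.* Here $H\le Cm^{0.45}|a_0|$, so Lemma 5.2 applies and gives $\mathcal T\le CH/|a_0|$. By (4), $\mathrm{TV}(Z)\le CH$ and $\mathrm{TV}(a)=\tilde O(m^{-1/2})H=o(|a_0|)$. Thus (6) persists. The initial size and the variation of $a\sigma(Z)$ are at most $C|a_0|H$.

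*Slow neurons.* We use the following lemma, proved in Appendix C.3.

**Lemma A.1.** Under (R1)–(R4), (G4), (G5) and (6), every slow neuron has $\mathcal T\le Cs^{-2}$.

By (4), a normalized slow neuron then has $\mathrm{TV}(a)=\tilde O(m^{-1/2})$ and $\mathrm{TV}(\Gamma)=\tilde O(m^{-0.45})$. Any single step changes $Z$ by $o(1)$, and so does any run of steps during which the neuron is on. A split neuron has $v\le0<u$, and initially $\|Z_0\|\le10$. Hence $\|Z\|\le20$, and (6) persists.

By (4) again, the initial size and the variation of $a\sigma(Z)$ are $\tilde O(m^{-0.4})$. After undoing the normalization, their sum is at most $m^{-1/3}\Gamma_0^2$.

Summing over fast and slow neurons and using (G3) gives (H1) for $T+1$. The criterion for collapse in Appendix A.1 finishes the proof. ∎

### A.3 Proof of Theorem 3.4

Notation in this subsection is local. Put
$$r=m^{-1/4},\qquad k=\lceil m^{3/4}\rceil,\qquad \lambda=\Lambda^{-2b},\qquad \omega_0=\sqrt\lambda\,r\ge s,\qquad T=\lfloor\lambda\sqrt m/\eta\rfloor .$$
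Here $\lesssim$ and $\tilde O$ hide a power of $\Lambda$ that depends on $L$ but not on $b$. We choose $b$ large enough to absorb these powers.

Stack the hidden layers into one vector. With $h=\sigma(z)$, the forward and backward passes are
$$z=W_tx+A_th,\qquad f=w_t^\top h/\sqrt m,\qquad a=w_t+A_t^\top d,\qquad d=\sigma'(z)\odot a .$$
Here $W_t$ is supported on the first layer, $w_t$ on the last, and $A_t$ has subdiagonal blocks $A^l=W^l/\sqrt m$. Write $x_\pm=x_{\pm3}$. One step is
$$\Delta W=\sum_\pm\varrho_\pm d^1x_\pm^\top,\qquad \Delta A^l=\frac1m\sum_\pm\varrho_\pm d^l(h^{l-1})^\top,\qquad \Delta w=\sum_\pm\varrho_\pm h^{L-1},$$
with vectors evaluated at $x_\pm$. The coefficients are $\varrho_\pm=\pm\eta m^{-1/2}\pi_\pm|\ell'(\pm f(x_\pm))|$, where $\pi_\pm$ are the proportions in the minibatch.

Let $\bar z,\bar h,\bar a,\bar d$ be the initial values at the input $x_0=(1,0)$. Put $A=A_0$ and $D=\mathrm{diag}\,\sigma'(\bar z)$. A *word* $\mathsf w$ is a product of $|\mathsf w|\ge0$ factors, each equal to $A$, $A^\top$, $D$ or the projection onto a layer. Let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ largest coordinates of $v$ in absolute value. Define the norm
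$$\|v\|_*=\sup_{\mathsf w}\,4^{-|\mathsf w|}\,\|\mathsf wv\|_{(k)}/\sqrt k .$$

**Lemma A.2.** The following hold with probability $1-o(1)$.

- **(a)** $\|A\|\le3$ and $\|\bar h^l\|^2/m\in[1/2,2]$ for all $l$. At most $k/2$ coordinates of $\bar z$ lie in $[-r/\Lambda,r/\Lambda]$. Also $|w_0^\top\bar h|+|\bar d^\top W_0(0,1)^\top|\lesssim\sqrt m$.
- **(b)** The vector $w_0$ and both columns of $W_0$ satisfy $\|\cdot\|_*\lesssim1$.
- **(c)** Take a word of length at most $5L$ and set its diagonal to zero. Every submatrix with at most $k$ rows and $k$ columns then has norm $\lesssim\sqrt{k/m}$.

We work on this event. Each factor of a word has operator norm at most $4$ for $\|\cdot\|_*$, and
$$\|v\|/\sqrt{Lm}\le\|v\|_*\le\|v\|/\sqrt k .$$
So a diagonal matrix with at most $k$ nonzero entries, all in $[-1,1]$, has operator norm at most $1$. Also $uv^\top/m$ has operator norm at most $L\|u\|_*\|v\|_*$.

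**Reduction.** *Mark* neuron $j$ at the first time its gate $\sigma'(z_j)$ at $x_+$ or $x_-$ differs from $D_{jj}$. For a set $\mathcal C$ of at most $k$ neurons, let the *$\mathcal C$-network* use the fixed gate $D_{jj}$ for every $j\notin\mathcal C$. Train it on the same minibatches. We show, for every $\mathcal C$, that

(i) fewer than $k$ neurons of $\mathcal C$ are marked by time $T$;

(ii) $|f_t(x_+)-f_t(x_-)|=o(1)$ for $t\le T$.

This suffices. Suppose the true network marks at least $k$ neurons, and let $\mathcal C$ be the first $k$, ordered by time and then by layer. The two networks agree until the last of these is marked, which contradicts (i). So the true network is a $\mathcal C$-network up to time $T$. Then (ii) and convexity give $L_S\ge\ell\big((f(x_+)-f(x_-))/2\big)\ge\log2-o(1)$.

**Step 1: crude bounds.** Gates, and difference quotients of the activations, equal $D$ plus a diagonal matrix supported on $\mathcal C$ with entries in $[-1,1]$. The matrix $A_t$ is block subdiagonal, and $\sum_{t<T}\sum_\pm|\varrho_\pm|\le\lambda$.

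Induction on $t$ therefore gives the following in the norm $\|\cdot\|_*$ and its operator norm. The quantities $A_t$, $A_t^\top$, $w_t$ and the columns of $W_t$ stay within $\tilde O(\lambda)\le1$ of their initial values. The vectors $z,h,a,d$ at $x_\pm$ have norm $\lesssim1$. One step changes $z$ and $h$ by $\lesssim\eta/\sqrt m$.

**Step 2: a linear system.** The vectors $e=h-Dz$ and $g=d-Da$ are supported on $\mathcal C$. Let $U_t,P_t,Q_t,G_t$ be the sums of $\varrho$, $\varrho d$, $\varrho a$, $\varrho g$ over both inputs and all steps before $t$. Then $P=DQ+G$. Put
$$\omega=\omega_0+\max_{t\le T,\ \pm}\Big(\|z_t(x_\pm)-\bar z\|_*+\|P_t\|_*+|U_t|+\frac{\|G_t\|+\|e_t(x_\pm)\|}{\sqrt k}\Big).$$
Step 1 and $|e_j|\le|z_j-\bar z_j|$ give $\omega\lesssim\lambda$.

Replacing $h$ by $\bar h$ in the updates shows that $A_t^l-A^l=P_t^l(\bar h^{l-1})^\top/m$ and $w_t-w_0=U_t\bar h^{L-1}$, up to errors $\tilde O(\lambda\omega)$. In particular $A_t-A$, its transpose, and $w_t-w_0$ have norm $\lesssim\omega$.

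Let $K$ be the diagonal matrix equal to $\|\bar h^{l-1}\|^2/m$ on layer $l\ge2$ and to $1$ on layer $1$. Let "rem" denote any sequence that starts at $0$ and has increments of norm $\lesssim\omega\eta/\sqrt m$. Its total length is $\lesssim\lambda\omega$. For $x=x_\pm$,
$$Q=Uw_0+A^\top P+\mathrm{rem},\qquad z-\bar z=W_0(x-x_0)+A(h-\bar h)+KP+\mathrm{rem}.$$
The first remainder has increments $\sum\varrho\,(w_t-w_0+(A_t-A)^\top d)$. On layer $l\ge2$, the second has increments
$$\sum_\pm\varrho_\pm d^l\Big(\tfrac1m\langle h_t^{l-1}(x_\pm),h_{t+1}^{l-1}(x)\rangle-\tfrac1m\|\bar h^{l-1}\|^2\Big)+(A_t^l-A^l)\Delta h^{l-1}(x).$$
On layer $1$ it has increments $\sum\varrho_\pm d^1(x_\pm^\top x-1)$. All of these have the required size.

Put $J=(I-AD)^{-1}$, a finite sum of words. Solving the system gives
$$\begin{gathered}Q=U\bar a+A^\top J^\top G+\mathrm{rem},\qquad P=U\bar d+J^\top G+\mathrm{rem},\\ z-\bar z=JW_0(x-x_0)+UJK\bar d+JAe+JKJ^\top G+\mathrm{rem}.\end{gathered}\tag{7}$$

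**Step 3: the scalar $U$.** Substitute (7) into $f$, and use $J^\top Dw_0=\bar d$. This gives
$$\frac{f_t(x_\pm)}{\sqrt m}=\Theta U_t+\tilde O(\omega_0+\lambda\omega),\qquad \Theta=\frac{\|\bar h^{L-1}\|^2+\bar d^\top K\bar d}{m}\ge\frac12 .$$
Here the sparse vectors $e$ and $G$ contribute $\tilde O(\omega k/m)$, and the product of the changes in $w$ and $h$ contributes $\tilde O(\omega^2)$. Both are $\tilde O(\lambda\omega)$.

Whenever $U_t$ exceeds a suitable threshold of size $\tilde O(\omega_0+\lambda\omega)$, we have $f_t(x_+)\ge m^{1/5}$. All such steps together raise $U$ by at most $e^{-m^{1/5}}$. Any single step changes $U$ by at most $m^{-1/2}\le\omega_0$. The negative direction is symmetric, so
$$\max_t|U_t|\lesssim\omega_0+\lambda\omega.\tag{8}$$

**Step 4: a maximal inequality.** Let $\mu_j=(JKJ^\top)_{jj}$. Since $J_{jj}=1$, we have $\mu_j\in[1/2,C]$. For $j\in\mathcal C$ set
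$$\Omega_j=\max_{t\le T,\ \pm}\big|z_{t,j}(x_\pm)-\bar z_j-\mu_jG_{t,j}\big|+\max_{t\le T}|Q_{t,j}|+\max_{t<T}|\Delta G_{t,j}| .$$
We claim that
$$\|\Omega\|/\sqrt k\lesssim\omega_0+\lambda\omega+\sqrt{\lambda r\omega}.\tag{9}$$
For the last term of $\Omega$, use $\sum_t\|\Delta G_t\|^2\lesssim T\eta^2k/m\le\omega_0^2k$. The terms of (7) that do not involve $G$ or $e$ are covered by (8), by $s\le\omega_0$, and by the length of the remainders.

Each remaining term has the form $\mathcal MX_t$. Here $\mathcal M$ is a $\mathcal C\times\mathcal C$ matrix with zero diagonal, and $\|\mathcal M\|\lesssim\sqrt r$ by Lemma A.2(c). The path $X_t$ is $G_t$ or $e_t(x_\pm)$. It has norm at most $\omega\sqrt k$ and Euclidean length $\lesssim\lambda\sqrt k$.

Cut time greedily into $\lesssim\lambda/\omega$ intervals, within each of which the path has length at most $\omega\sqrt k$. On one interval, the coordinatewise maximum of $|\mathcal MX_t|$ has norm at most $2\|\mathcal M\|\omega\sqrt k$. Summing the squares over the intervals gives $\tilde O(\lambda r\omega k)$. This proves (9).

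**Step 5: confinement.** An unmarked neuron has $G_j=e_j=0$. When $j\in\mathcal C$ is marked we still have $G_j=0$, so $|\bar z_j|\le\Omega_j$. Hence $|z_j(x_\pm)-\mu_jG_j|\le2\Omega_j$ at all times.

While $G_j>4\Omega_j$, both gates of $j$ equal $1$, so $\Delta G_j=(1-D_{jj})\Delta Q_j$. While $G_j<-4\Omega_j$, both equal $0$, so $\Delta G_j=-D_{jj}\Delta Q_j$. Each such excursion starts with $|G_j|\le5\Omega_j$, and its increments telescope. Therefore $|G_j|\le7\Omega_j$ and $|e_j|\le|z_j|\le C\Omega_j$.

Combining this with (7)–(9) gives $\omega\lesssim\omega_0+\lambda\omega+\sqrt{\lambda r\omega}$. Hence $\omega\lesssim\omega_0$ and $\|\Omega\|^2\lesssim\lambda r^2k$. A marked neuron has $|\bar z_j|\le r/\Lambda$ or $\Omega_j>r/\Lambda$. So at most $k/2+\tilde O(\lambda)k<k$ neurons of $\mathcal C$ are marked, which is (i).

For (ii), let $D'$ be the diagonal matrix of difference quotients of the activations between the two inputs. Then
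$$f_t(x_+)-f_t(x_-)=m^{-1/2}\,w_t^\top D'(I-A_tD')^{-1}W_t(x_+-x_-).$$
The vector $x_+-x_-$ equals $6c_3s(0,1)$, and the second column of $W_t$ has moved by $\lesssim\lambda s$. Replacing the weights by their initial values therefore costs $\tilde O(\sqrt m\,\omega s)$. Replacing $D'$ by $D$, one factor at a time, costs $\tilde O(ks/\sqrt m)$. What remains is $\tilde O(s)$ by Lemma A.2(a). The total is $\tilde O(\sqrt m\,rs)=\tilde O(\sqrt\lambda)=o(1)$. ∎

## B Proof of results in Section 4

For each of the six nonempty suffixes $I$ of $\Xi$, the vectors $w$ with active set $I$ contain a sector of angle $cs$.

### B.1 Proof of Proposition 4.1

It suffices to show that the Gram matrix of the gradients at the distinct inputs is at least $cs$ times the identity. The least-norm vector with all margins equal to one then has squared norm at most $C/s$.

Let $L=2$. By Chebyshev's inequality, with probability $1-C/(ms)$ each of the six sectors has $\sum a_j^2\ge cms$. Keeping only the gradients with respect to the $w_j$ in these sectors,
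$$\Big\|\sum_\xi\alpha_\xi\nabla f(x_\xi)\Big\|^2\ge cs\sum_I\Big(\sum_{\xi\in I}c_\xi\alpha_\xi\Big)^2\ge cs\|\alpha\|^2.\tag{10}$$

Now consider $S_2(s)$ at depth $L$. Put $h^0=\sqrt m\,x$ and $h^l=\sigma(z^l)$. With probability $1-C/m$, all the $\|h^l(x_{\pm3})\|^2/m$ lie in $[1/2,2]$. Let $\sqrt m\,d_l$ be the distance from $h^l(x_{-3})$ to the line spanned by $h^l(x_3)$, so that $d_0\ge cs$.

Given layer $l-1$, we have $z^l(x_{-3})=\alpha z^l(x_3)+\sqrt2\,d_{l-1}g$, where $\alpha\ge0$ and $g$ is an independent standard Gaussian vector. If $g_j>0$ and $z_j^l(x_3)>0$, neuron $j$ is active on both inputs. The matrix
$$\frac1m\sum_{j:\ g_j>0,\ z_j^l(x_3)>0}\big(g_j,z_j^l(x_3)\big)^\top\big(g_j,z_j^l(x_3)\big)$$
has least eigenvalue at least $c$ with probability $1-C/m$. Hence $d_l\ge c\,d_{l-1}$.

The two inputs to the last hidden layer therefore form an angle of at least $cs$. With probability $1-C/(ms)$, the neurons of that layer that are active only on $x_3$ have squared output weights summing to at least $cms$. The same holds for $x_{-3}$. The gradients of their incoming weights give the required bound. ∎

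### B.2 Proof of Proposition 4.2

Choose numbers $|\alpha_I|\le1$ with $\sum_{I\ni\xi}\alpha_I=y_\xi/2$, by taking successive differences. Set $\bar u=(\alpha_I,0)$ on the sector of $I$, and $\bar u=0$ elsewhere. The six sectors have the same angle $cs$, so every point has margin of order $s$. ∎

### B.3 Proof of Proposition 4.3

The lower bound is (10) with the sum over neurons replaced by an expectation. Neighboring points form an angle $\vartheta\le Cs$. Their kernel entry is $\cos\vartheta\,(\pi-\vartheta)/(2\pi)=1/2-O(s)$, while the diagonal entries equal $1/2$. Hence $\lambda_0\le Cs$. ∎

## C Proof of technical lemmas

### C.1 Proof of Lemma 5.1

**The affine problem.** Let $k_\xi=-\partial r_\xi/\partial F(\xi)=\pi_\xi c_\xi^2\,\ell''(y_\xi c_\xi F(\xi))$. Note that $\sum k_\xi\le\sup\ell''$. At $F=q\xi$, the residual $r_\xi$ is odd in $\xi$ and $k_\xi$ is even, so $R_0=0$.

Let $g(q)$ be the value of $R_1$ at $F=q\xi$. It is strictly decreasing, with $g(0)\ge c$ and $|g'|\le9$, and it is negative for large $q$. So it has a unique zero $q^*\ge c$, and $q^*\xi$ is the affine minimizer.

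For the square loss, $q^*=2/7+O(s^2)$. For the cross-entropy loss, the equation $g(q)=0$ reads
$$\frac{3Nc_3}{1+e^{3c_3q}}+\frac{2c_2}{1+e^{2c_2q}}=\frac{c_{-1}}{1+e^{-c_{-1}q}},$$
where the $c_\xi$ are the normalizing factors of Section 2. Put $\mu(q)=e^{-3c_3q}$. Considering $q^*\le2$ and $q^*>2$ separately gives $\mu(q^*)\ge c/n$, and so $q^*\le C\log n$.

Suppose $-0.01\le q\le q^*+0.01$ and $d:=\|F-q\xi\|\le0.01$. Then
$$r_3,\ \ -r_{-3},\ \ \rho,\ \ \sum k_\xi,\ \ \sum\xi^2k_\xi\ \asymp\ \mu(q),\qquad |R_0|+\Big|\sum\xi k_\xi\Big|\le Cd\,\mu(q).\tag{11}$$
For the square loss this holds because $|F(\pm3)|\le0.9$. For the cross-entropy loss, the inner points contribute $O(1/n)=O(\mu(q))$, and $|\ell'''|\le\ell''\le|\ell'|$.

**Before $t_1$.** Let $t_1$ be the first time with $|p_t|\le C_1\varepsilon$, for a large constant $C_1$. If there is none, let $t_1=T+1$.

While $|q|\le2\varepsilon$, we have $R_0=-\bar kp+O(\varepsilon)$, where $\bar k\le\sup\ell''$ and $\bar k|p|\ge c\min\{|p|,1\}$. By (H2), each step before $t_1$ lowers $|p|$ by at least $c\eta\min\{|p|,1\}$. Thus $\eta t_1\le C(P+\log(1/\varepsilon))$, which gives $t_1\le t_2/10$. Since $\rho\le CP$, we also get $\sum_{t<t_1}\eta\rho_t\le M/4$. During this period $q$ moves by $O(s^2M)\le\varepsilon$, so the bound $|q|\le2\varepsilon$ is maintained.

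**After $t_1$.** In the region of (11), $R_0=-\bar kp+O(\varepsilon\mu)$ with $\bar k\asymp\mu$. Hence
$$p_{t+1}=(1-\eta\kappa_t\bar k)p_t+O(\eta\varepsilon\mu),$$
and $|p|\le C_1\varepsilon$ persists. It follows that
$$R_1=g(q)+O(\varepsilon\mu),\qquad \Delta q=\eta s^2\kappa_t'\big(g(q)+O(\varepsilon\mu)\big).$$
Recall that $-g'\asymp\mu$. For a large constant $C_2$, the slope $q$ therefore increases, with $\Delta V\asymp\Delta q>0$, until a time $t_3$ at which it enters $[q^*-C_2\varepsilon,\,q^*+C_2\varepsilon]$. It never leaves this interval. (Set $t_3=T+1$ if it has not entered by time $T$.) So (11) applies throughout, with $d\le C\varepsilon$. This proves (R2).

**The signs up to $t_2$.** For $t_1\le t\le t_2$ we have $\|F_t\|\le C(c_0+\varepsilon)\le1/200$. Each $r_\xi$ is then within one percent of $|\ell'(0)|\pi_\xi y_\xi$.

The proper nonempty suffix sums of $n\pi_\xi y_\xi$ are $N,N+1,N,N+1,N$, and the prefix sums are their negatives. The sequence $n\pi_\xi\xi y_\xi$ is $(3N,2,-1,-1,2,3N)$, and all its nonempty prefix and suffix sums are at least $3N$. Since $n\le6N$, this proves (R3). We have also obtained (R4).

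**Total variation.** For $t_1\le t<T$, apply the mean value theorem to each $r_\xi$, and use (11) and (H2). With $\mu_t=\mu(q_{\min\{t,t_3\}})\asymp\mu(q_t)$, this gives
$$\begin{aligned}|R_0(t+1)|&\le|R_0(t)|-c\mu_t|\Delta U_t|+C\mu_t\big(\varepsilon|\Delta V_t|+\|\Delta E_t\|\big),\\ |R_1(t+1)|&\le|R_1(t)|-c\mu_t|\Delta V_t|+C\mu_t\big(\varepsilon|\Delta U_t|+\|\Delta E_t\|\big).\end{aligned}$$
Let $X=\sum_{t\ge t_1}|\Delta U_t|$ and $Y=\sum_{t\ge t_3}|\Delta V_t|$. Their terms with $t=T$ are $O(\varepsilon)$. Note also that $\sum_{t_1\le t<t_3}\Delta V_t\le C\log n$.

Divide the first inequality by $\mu_t$ and sum by parts from $t_1$. We have $|R_0(t)|\le C\varepsilon\mu_t$, and $\log\mu_t$ decreases by $O(\log n)$ in total. Hence $X\le C\varepsilon(\log n+Y)$.

Sum the second inequality from $t_3$. There $\mu_t$ is constant, and $|R_1(t_3)|\le C\varepsilon\mu_{t_3}$. Hence $Y\le C\varepsilon(1+X)$.

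Together these give $X+Y\le C\varepsilon\log n$, which proves (R1). ∎

### C.2 Proof of Lemma 5.2

By scaling and the reflection (5), assume $a_0=1$. Write $u=Z(3)$ and $v=Z(-3)$. The steps before $t_1$ contribute at most $M$ to $\mathcal T$, so consider $t\ge t_1$. Up to time $t_2$ we have $|\Gamma|\le CG$.

We use two facts. First, a split step changes every value of $Z$ by $\eta a\big(\sum_Ir_\xi+O(s^2\rho)\big)$. Second, by (2) and (R1), the steps at which the neuron is on:

- move $v$ by at most $CM$ in total;
- lower $v$ by at most $4\zeta$ each;
- lower $u$ by at most $6\zeta$ in total.

**The interval $[t_1,t_2]$.** By (R3), $\Gamma$ increases by at least $c\eta s^2$ per step until the neuron is off. So $\Gamma$ changes sign at most once.

While $\Gamma<0$, a split step lowers every value of $Z$ by at least $c\eta$, and a split neuron has $\max Z\le CG$. Within $CG/\eta$ steps of becoming split, the neuron is therefore off or has $\Gamma\ge0$.

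While $\Gamma\ge0$, a split step starts from $v\in[-CG,0]$ and raises $v$ by an amount between $c\eta\rho$ and $C$. Sum $\Delta v$ from the first such step to the last. This bounds their split time by $C(G+M)$. This is the usual estimate for a reflected path.

**Settled neurons.** Fix a small absolute constant $c_*$. Suppose that $u\ge c_*$ and $v\ge-4\zeta$ at some time $t\ge t_1$, and call the neuron *settled* from then on.

We claim that $u\ge c_*-6\zeta$ and $v\ge-4\zeta$ at all later times. These inequalities imply $Z(-2)=(5v+u)/6>0$, so only the point $-3$ can be inactive. By (R2), a split step then raises both $u$ and $v$ by at least $c\eta\rho$. The other steps are covered by the second fact above. The claim follows by induction, and the reflection estimate bounds the split time after settling by $CM$.

**Every neuron is off or settled by time $t_2$.** We need this only when $T\ge t_2$. Divide $[t_1,t_2]$ into thirds. Each third has at least $c/(\eta s^2)$ steps, which is more than $CG/\eta$. Suppose the neuron is not off at $t_2$.

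If it is on throughout the first third, then $u$ gains at least $c-C\zeta$ by (R1) and (R3), while $v>0$. So it settles.

Otherwise it is split at some time in the first third, and so $\Gamma\ge0$ by the end of the second. During the last third, $\Gamma$ gains at least $c$. Meanwhile $v$ rises from at least $-CG$ to a positive value, and afterwards stays at least $-4\zeta$. Since $u=v+6\Gamma$, the neuron is settled at $t_2$. ∎

### C.3 Proof of Lemma A.1

Consider a normalized slow neuron. Its split time up to $t_2$ is at most $Cs^{-2}$ by (R1) and (R2), so we need only bound its split time after $t_2$.

The steps at which it is on move $v$ by $O(Mm^{-0.45})$ in total. If $v_0>m^{-0.4}$, it is therefore never split. Otherwise $v\le2m^{-0.4}$ at all times, which we now assume.

For $t\le t_2$, (R4) gives $r_3\ge ce^{-\sqrt\Lambda}\ge m^{-0.01}$, and (R3) gives $r_3\ge c$ once $t\ge t_1$. The four inner residuals are $O(m^{-3/4})$. By (1) and (6), the following hold for $t\le t_2$.

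- **(a)** At a split step, $\Delta v$ has the sign of $a$.
- **(b)** If $u\ge1$, then $\Delta a\ge\eta r_3/(2m)$.
- **(c)** At a split step, $\psi_{t+1}=(1+\eta r_3\chi/m)\psi_t+O(\eta m^{-1.2})$.

**Settled neurons.** Let $a_*=\Lambda^3/\sqrt m$. Here we call the neuron *settled* once $t\ge t_1$, $a_t\ge a_*$ and $v_t\ge-m^{-0.4}$.

We claim that afterwards $a\ge a_*/2$ and $v\ge-m^{-0.4}$. While these hold, only the point $-3$ can be inactive. By (R2), each split step raises $v$ by at least $ca_*\eta\rho$. Every other step starts from $v>0$ and has size $O(m^{-0.45})$. So the bound on $v$ persists, and the reflection estimate bounds the subsequent split time by $Cm^{-0.4}/a_*\le m^{0.1}$. By (1), (2) and (R1), the total decrease of $a$ is at most $C\theta\zeta+Cm^{-0.9}<a_*/2$. This proves the claim.

It remains to show that the neuron is off by $t_2$, or settled by $t_2$, or never split before it settles. There are four cases for a neuron that is not initially off.

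**Case 1: at some time $t\le t_2/2$ it is on and $a\ge0$.** By (a) and (b), up to time $t_2$ the weight $a$ increases and $v\ge-m^{-0.4}$. By (b), $a_{t_2}\ge c\theta\ge a_*$. So it settles by $t_2$.

**Case 2: at some time $t\le t_2/3$ it is split and $|\psi|\ge m^{-0.6}$.** By (G4), this includes all neurons that are initially split.

By (c), each split step multiplies $|\psi|$ by at least $1+\eta r_3/(2\sqrt m)$. If the neuron stayed split until $t_2/2$, then $|\psi|$ would grow by a factor $\exp(c\Lambda^{12})$, contradicting (6). So it turns off or on before then. If it turns on, the last step had $a>0$ by (a), and $a$ stays positive by (b). Case 1 then applies.

**Case 3: it is initially on, and $-\Lambda^4/\sqrt m\le a_0<0$.** While it is on and not settled, (2) and (R1) give $|a|\le2\Lambda^4/\sqrt m$. So $v$ moves by at most $CM\Lambda^4/\sqrt m$. By (G5) this is less than $v_0$. Hence the neuron is never split before it settles.

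**Case 4: it is initially on, and $a_0=-\alpha$ with $\alpha>\Lambda^4/\sqrt m$.** Suppose that it first becomes split at time $t'$, without having settled. We show that
$$t'\le t_2/3\qquad\text{and}\qquad a_{t'}\le-\alpha/2 .$$
Then $\psi_{t'}\le20-\Lambda^4/2$, and Case 2 applies.

Before $t_1$ the weight $a$ moves by $O(M/m)$, so we may assume $t'>t_1$. Let $\nu_t=\sum_{t_1\le\tau<t}(\Delta V_\tau)_+$. Since $\theta\zeta=o(\alpha)$, (2) gives
$$a_t=-\alpha+(1+o(1))\,\theta\nu_t+o(\alpha)\qquad(t_1\le t\le t').$$
Before $t'$ we have $a_t<a_*\le\alpha/\Lambda$, and so $\theta\nu_{t'}\le2\alpha$. Also $a_t\le-\alpha/2$ as long as $\theta\nu_t\le\alpha/3$. Since $v_{t'}\le0<v_{t_1}$, (2) and (R1) give
$$-\sum_{t_1\le t<t'}a_t(\Delta V_t)_+\le C\alpha\zeta.\tag{12}$$
If $\theta\nu_{t'}>\alpha/3$, the left side is at least $\alpha^2/(6\theta)-2\alpha^2/(\Lambda\theta)$. This contradicts (12), because $\theta\zeta=o(\alpha)$.

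Hence $a_t\le-\alpha/2$ through time $t'$, and (12) gives $\nu_{t'}\le C\zeta=o(1)$. By (R3), $\nu$ exceeds a positive constant by time $t_2/3$. So $t'\le t_2/3$. ∎

### C.4 Proof of Lemma A.2

Part (a) follows from the standard norm bounds for Gaussian matrices and vectors, and from Markov's inequality. For its last assertion, note that $w_0$ is independent of $\bar h$, and the second column of $W_0$ is independent of $\bar d$.

For (b) and (c), condition on $\bar z$. Divide each layer into two classes according to the sign of $\bar z_j$. With probability $1-o(1)$, we have $\|\bar z\|_\infty\le C\sqrt\Lambda$, and each class has at least $m/4$ coordinates with $|\bar z_j|\ge1/4$.

For a set $S$ of at most $k$ coordinates, let $\mathcal G_S$ be the group of orthogonal matrices that preserve the coordinate subspace of each class, fix $\bar z$, and fix the coordinates in $S$. Every $O\in\mathcal G_S$ commutes with $D$ and with the layer projections, and fixes $\bar h$. The conditional law of $(W_0,A,w_0)$ is therefore that of $(OW_0,OAO^\top,Ow_0)$.

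Let $X=\mathsf wv$, where $v$ is $w_0$, a column of $W_0$, or a fixed vector supported on $S$. Then the law of $X$ is invariant under $\mathcal G_S$. On each class with $S$ removed, $X$ is thus a multiple of $\bar z$ plus a uniformly oriented vector orthogonal to $\bar z$.

Let $u$ be a fixed unit vector supported on at most $k'$ coordinates outside $S$. The bounds on $\bar z$ and concentration on the sphere give
$$|u^\top X|\le C\sqrt{k'\Lambda/m}\,\|X\|\quad\text{except with probability }e^{-C'k'\Lambda}.\tag{13}$$
Here $C'$ can be made arbitrarily large by increasing $C$.

For (b), apply (13) with $S=\emptyset$ and $k'=1$ to all coordinates and to the polynomially many words of length at most $\Lambda$. Use $\|X\|\le C\,3^{|\mathsf w|}\sqrt m$. Longer words contribute at most $C(3/4)^\Lambda\sqrt{m/k}\le1$ to $\|v\|_*$.

For (c), apply (13) with $k'=k$. Take a union bound over pairs of disjoint supports and over $1/4$-nets of their unit spheres. There are $e^{O(k\Lambda)}$ choices, so every submatrix with disjoint row and column sets satisfies the claimed bound.

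Finally, use the standard decoupling identity. The off-diagonal part of $\mathsf w$ equals $4\,\mathbb E[\Pi\,\mathsf w\,(I-\Pi)]$, where $\Pi$ projects onto a uniformly random set of coordinates. This extends the bound to all submatrices of the off-diagonal part with at most $k$ rows and columns. ∎
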